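# THE ROUND COMPLEXITY OF MAXIMIN INFERENCE-TIME ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best-of-N is fast because its samples can be generated in parallel. When $k$ groups share $B$ samples and rewards are exact, always sampling for the worst-off group (Greedy-BoN) maximizes the lowest reward on every sample path. However, this rule draws one response at a time. We determine how many parallel rounds are needed to match it with a budget of $cB$. For large $k$, $B\ge 8k$ and $c\ge 1+k^{-1/8}$, the answer is
$$\Theta\Big(1+\frac{\ln k}{\ln c+1/c-1}\Big).$$
In this range, a budget of $(1+\varepsilon)B$ with $\varepsilon\le1$ therefore requires $\Theta(\varepsilon^{-2}\ln k)$ rounds. The upper bound is deterministic and holds on every sample path. The lower bound applies to randomized algorithms that need only give each group, in expectation, the expected lowest reward of Greedy-BoN. For binary rewards, $O(\varepsilon^{-1}\ln k)$ rounds suffice in the same range. The algorithm also extends to proxy rewards with known error bounds, where it retains the allocation guarantee of the Batched Greedy Pessimistic algorithm in $O(\ln k)$ rounds.

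## 1 INTRODUCTION

Inference-time alignment improves a fixed language model by drawing several responses and selecting among them with a reward model. Its cost has two parts: the number of responses, and the number of times the system must wait for scores before deciding what to generate next. Best-of-N waits only once.

Anonymous (2026) introduced a maximin version of this problem, in which $k$ groups share a budget of $B$ responses. Their Greedy-BoN algorithm gives each new draw to the group whose best reward is lowest. Under exact rewards, it achieves the best worst-group reward of any allocation, even one chosen in hindsight. For proxy rewards, their Batched Greedy Pessimistic (BGP) algorithm applies a similar rule to a pessimistic index.

Both algorithms give up parallelism. Greedy-BoN makes $B$ decisions in sequence. BGP serves one group per batch and uses $O(k\ln B)$ batches. The lowest reward of Greedy-BoN cannot be improved at the same budget, but its number of rounds might be. We therefore ask: *How few rounds of parallel sampling suffice to match Greedy-BoN, and how does the answer depend on the extra budget allowed?*

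### 1.1 Our Contributions

For large $k$, $B\ge8k$ and $c\ge1+k^{-1/8}$, we determine the number of rounds needed with budget $cB$ up to an absolute constant (Theorem 4). The result has three parts.

1. **A parallel algorithm.** With budget $(1+\varepsilon)B$, $\varepsilon\le 1$, Speculative Greedy-BoN matches Greedy-BoN on every sample path in $O(\varepsilon^{-2}\ln(k/\varepsilon))$ rounds, independently of $B$ (Theorem 1). Given known bounds on the reward errors, it also attains the allocation guarantee of BGP in $O(\ln k)$ rounds with no extra budget (Corollary 1).
2. **A logarithmic lower bound.** For large $k$ and $B\ge2k$, an algorithm with $O(B)$ samples and $o(\ln k)$ rounds has regret close to 1 on some instance where Greedy-BoN has expected lowest reward close to 1 (Theorem 2).
3. **A quadratic price for a nearly optimal budget.** For small $\varepsilon$, $k\ge\varepsilon^{-8}$ and $B\ge8k$, matching Greedy-BoN with budget $(1+\varepsilon)B$ takes $\Omega(\varepsilon^{-2}\ln k)$ rounds (Theorem 3). This is our main technical result. It holds even when each group has only two possible rewards.

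### 1.2 Related Work

**Allocation of inference-time computation.** The model, Greedy-BoN and BGP are due to Anonymous (2026), whose pessimistic index builds on Huang et al. (2025). That paper does not give lower bounds on the number of rounds. Damani et al. (2025), Raman et al. (2025) and Zuo & Zhu (2026) allocate samples across prompts to improve aggregate performance. Jacobson et al. (2026) treat latency as a cost of adaptive Best-of-N. Bae (2026) quantifies the value of knowing each input's optimum for a sum objective. Our objective is the lowest reward, whose attainable level depends on all groups at once.

**Learning in few rounds.** Tradeoffs between rounds and samples are well studied in bandit exploration (Agarwal et al., 2017; Tao et al., 2019; Tuynman & Degenne, 2025). The closest lower bound is that of Tao et al. (2019): identifying the best of $k$ arms with a factor $c\le k^{0.2}$ more samples takes $\Omega(\ln k/(\ln\ln k+\ln c))$ batches. We borrow their idea of drawing the difficulties independently from a prior spread over many scales. Theorem 2 is an analogue for maximin allocation, without the $\ln\ln k$ term. Bounds of this form do not grow as $c\to1$, and Theorem 3 requires a different argument.

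**Parallel scheduling and queries.** Geometrically growing sample counts are standard, for example in successive halving (Karnin et al., 2013). Our upper bound combines them with the dichotomy from list scheduling (Graham, 1969): each step either uses all available capacity or advances every unfinished task. Erlebach et al. (2021) bound the parallel queries wasted in finding the minima of many sets. There, the algorithm can tell when a set is finished. Here, whether a group has enough samples depends on draws not yet made for other groups.

## 2 PRELIMINARIES

**Problem setup.** There are $k\ge2$ groups and an integer reference budget $B\ge k$. Group $i$ has an i.i.d. stream of responses $Y_{i,1},Y_{i,2},\dots$ from an unknown distribution, and a reward function $r_i^\star$ with values in $[0,1]$. The streams are independent. Except in Section 3.2, rewards are observed exactly. Write
$$\widetilde V_i(n):=\max_{s\le n}r_i^\star(Y_{i,s}).$$

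**Benchmarks.** With maxima taken over positive integer allocations, define
$$\Phi_B:=\max_{\sum_i n_i=B}\min_i\widetilde V_i(n_i),\qquad G_B:=\mathbb E[\Phi_B],\qquad V_B^\star:=\max_{\sum_i n_i=B}\min_i\mathbb E[\widetilde V_i(n_i)].$$
Lemma 1 of Anonymous (2026) states that the lowest reward of Greedy-BoN equals $\Phi_B$, for arbitrary nondecreasing sequences $\widetilde V_i$. The regret of outputs $\hat y_1,\dots,\hat y_k$ is $V_B^\star-\min_i\mathbb E[r_i^\star(\hat y_i)]$.

**Rounds.** In each round, an algorithm chooses how many new responses to draw for each group, and then observes them and their rewards. Its choice may depend on earlier rounds and on private randomness. It has budget $B'$ if it makes at most $B'$ draws on every run. At the end it returns one drawn response per group, so every group receives at least one draw.

**Definition 1.** *The round complexity $R^\star(k,B,c)$ is the least $R$ for which some $R$-round algorithm with budget $cB$ satisfies, on every instance,*
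$$\min_i\mathbb E[r_i^\star(\hat y_i)]\ge G_B.\tag{1}$$

Requirement (1) is weak. It follows from $\mathbb E[\min_i r_i^\star(\hat y_i)]\ge G_B$, which in turn follows from the pathwise guarantee $\min_i r_i^\star(\hat y_i)\ge\Phi_B$. Our algorithm meets the pathwise guarantee, so our characterization holds for all three notions.

## 3 PARALLEL ALLOCATION

### 3.1 The Speculative Greedy-BoN Algorithm

Algorithm 1 limits how fast any group's sample count can grow, and it limits the total size of a round. The first limit controls draws made just after a group reaches $\Phi_B$. The second controls draws given to groups that had already reached it.

> **Algorithm 1** Speculative Greedy-BoN
>
> **Input:** reference budget $B$; growth factor $\rho>1$; integers $1\le b<B$ and $w\ge1$.
>
> 1. Set $Q\leftarrow\lceil\log_\rho(B/b)\rceil$ and $F\leftarrow\lfloor(\rho B-k)/w\rfloor$.
> 2. In the first round, draw $b$ responses for every group.
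> 3. In each of the next $F+Q$ rounds, with current counts $n_i$:
>    - Sort the groups by increasing $\widetilde V_i(n_i)$.
>    - Let group $i$ request $\lceil(\rho-1)n_i\rceil$ draws.
>    - Grant requests in sorted order, the last possibly in part, up to a total of $w$ draws.
> 4. Return the best drawn response of each group.

**Lemma 1** (Pathwise guarantee). *For arbitrary nondecreasing sequences $\widetilde V_i$, Algorithm 1 ends with $\min_i\widetilde V_i(n_i)\ge\Phi_B$. It makes at most $k(b-1)+\rho B+wQ$ draws.*

**Theorem 1** (Upper Bound). *For all $B\ge k\ge2$, a deterministic algorithm guarantees $\min_i r_i^\star(\hat y_i)\ge\Phi_B$ on every sample path with either of the following resources:*

*(a) budget $(1+\varepsilon)B$ and $O(\varepsilon^{-2}\ln(k/\varepsilon))$ rounds, for any $\varepsilon\in(0,1]$;*

*(b) budget $cB$ and at most $1+\big(1+\frac4{\ln c}\big)\big\lceil\frac{\ln k}{\ln(c/\ln c)}\big\rceil$ rounds, for any $c\ge16$.*

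*If all rewards are known to lie in $\{0,1\}$, then $O(\varepsilon^{-1}\ln(k/\varepsilon))$ rounds suffice in (a).*

### 3.2 Proxy Reward Setting

Suppose that only proxy rewards are observed, and that upper bounds on their root mean squared errors are known. For a tolerance $\eta$ and confidence level $\delta$, Anonymous (2026) define a minimum sample size $n_0$ and a deterministic pessimistic surrogate $P_i(n)$. From the first $n$ draws of group $i$, they compute an index $L_i(n)$ and a distribution $\widehat\pi_{i,n}$ over those draws.

Let $J_i$ denote expected true reward. Their Proposition 3 and Lemma 11 show that, with probability at least $1-\delta$,
$$L_i(n)\ge P_i(n)-\eta\quad\text{and}\quad J_i(\widehat\pi_{i,n})\ge L_i(n)-\eta\qquad\text{for all }i\text{ and }n_0\le n\le B.\tag{2}$$

**Corollary 1.** *In this setting, let $B\ge2kn_0$. There is an algorithm with budget $B$ and $O(\ln k)$ rounds whose output distributions $\widehat\pi_i$ satisfy, on the event (2),*
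$$\min_iJ_i(\widehat\pi_i)\ \ge\ \max_{m_i\ge n_0,\ \sum_i m_i\le B/2}\ \min_iP_i(m_i)-2\eta.$$

Theorem 5 of Anonymous (2026) proves this inequality for BGP with $4\eta$ in place of $2\eta$. Their regret bound for BGP is derived from it.

## 4 LOWER BOUNDS

All algorithms in this section may be randomized, and rewards are exact.

### 4.1 Few Rounds Give Nearly Maximal Regret

We hide one very hard group among groups whose difficulties span many scales. An algorithm cannot recognize the hard group until it has sampled that group past all these scales.

**Theorem 2.** *Fix $\delta\in(0,1/2)$. Let $k$ be sufficiently large in terms of $\delta$, let $B\ge2k$, and suppose that*
$$1\le c\le\frac{\delta^3}{256}\cdot\frac{R\,(k^{1/R}-1)}{\ln k}.$$
*For every $R$-round algorithm with budget $cB$, there is an instance with rewards in $\{0,1\}$ on which*
$$V_B^\star\ge1-\delta,\qquad G_B\ge1-\delta,\qquad\min_i\mathbb E[r_i^\star(\hat y_i)]\le\delta.$$

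On this instance the algorithm has regret at least $1-2\delta$, while Greedy-BoN has regret at most $\delta$.

### 4.2 The Price of a Nearly Optimal Budget

**Theorem 3.** *There are absolute constants $\kappa,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $k\ge\varepsilon^{-8}$ and $B\ge8k$. Consider any algorithm with budget $(1+\varepsilon)B$ and at most $\kappa\varepsilon^{-2}\ln k$ rounds.*

*(a) On some instance, $\mathbb E[\min_i r_i^\star(\hat y_i)]\le G_B-\varepsilon^2$.*

*(b) On some instance, $1-\min_i\mathbb E[r_i^\star(\hat y_i)]>(1+\varepsilon)(1-G_B)$. In particular, (1) fails.*

*In both instances, each group has two possible rewards.*

The proof also gives the groups different baseline rewards. A group whose baseline exceeds that of the hard group needs only one draw, but the algorithm does not know which groups these are.

Suppose the algorithm takes $s$ rounds to move a group through the scales of difficulty. It then wastes a fraction of order $(\ln k)/s$ of its budget on draws made after a success. To finish in $R$ rounds, it must also work on a fraction of order $s/R$ of the groups at once. A constant share of the work in progress when the hard group is found turns out to be unnecessary. Keeping both losses below $\varepsilon$ forces $R=\Omega(\varepsilon^{-2}\ln k)$. Lemma 4 makes this argument rigorous for adaptive algorithms.

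**Remark 1.** Part (a) has a polynomial additive gap. Part (b) concerns the weaker requirement (1) and has a multiplicative gap in the shortfall from reward 1. Its additive gap can be exponentially small in $1/\varepsilon^2$, or smaller. We have not optimized the constants or the exponent 8.

### 4.3 The Tradeoff Between Rounds and Budget

**Theorem 4** (Round Complexity). *For all sufficiently large $k$, all $B\ge8k$ and all $c\ge1+k^{-1/8}$,*
$$R^\star(k,B,c)=\Theta\Big(1+\frac{\ln k}{\ln c+1/c-1}\Big),$$
*with absolute implied constants. If also $c\to\infty$ and $\ln c=o(\ln k)$, then $R^\star(k,B,c)=(1+o(1))\ln k/\ln c$.*

## 5 CONCLUSION

At any fixed factor $c>1$ in the budget, the $B$ sequential steps of Greedy-BoN can be reduced to $O(\ln k)$ rounds. In the range of Theorem 4 this is optimal, and bringing the budget within a factor $1+\varepsilon$ costs a further factor of order $\varepsilon^{-2}$. The leading constant for fixed $c$, and the behavior for overheads below $k^{-1/8}$, remain open.

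# Appendix

## A OMITTED PROOFS IN SECTION 3

**Proof of Lemma 1.** Let $N_i:=\min\{n\ge1:\widetilde V_i(n)\ge\Phi_B\}$, so that $\sum_iN_i\le B$. Call group $i$ *short* while $n_i<N_i$. Short groups precede all others in the sorted order. Hence every round after the first has at least one of two properties:

- It is *full*: it gives $w$ draws to groups that were short at its start.
- It is *covering*: it grants the whole request of every short group.

A group that starts a round short ends it with at most $\rho(N_i-1)+1\le\rho N_i$ draws. After the first round, short groups therefore receive at most $\sum_i(\rho N_i-1)\le\rho B-k$ draws in total. So at most $F$ rounds are full, and at least $Q$ are covering. A group still short at the end would have $n_i\ge b\rho^Q\ge B\ge N_i$, a contradiction.

The number of draws is at most $kb+w(F+Q)\le k(b-1)+\rho B+wQ$. ∎

**Proof of Theorem 1.** (a) Take
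$$\rho=1+\varepsilon/3,\qquad b=\lceil\varepsilon B/(3k)\rceil,\qquad w=\lfloor\varepsilon B/(3Q)\rfloor.$$
Then $1\le Q=O(\varepsilon^{-1}\ln(k/\varepsilon))$. If $w=0$, then $B<3Q/\varepsilon$, and we run Greedy-BoN itself. Otherwise $w\ge\varepsilon B/(6Q)$, so $F\le8Q/\varepsilon$. Lemma 1 bounds the number of draws by $(1+\varepsilon)B$.

(b) Take $\rho=c/\ln c$, $b=\lceil B/k\rceil$ and $w=\lfloor cB/(2Q)\rfloor$. Then $Q\le\lceil\ln k/\ln\rho\rceil\le B$. It follows that $w\ge cB/(4Q)$ and $F\le4Q/\ln c$. The number of draws is at most $(1+c/\ln c+c/2)B\le cB$.

For binary rewards, take $\rho$ and $b$ as in (a). For $Q$ rounds after the first, grant exactly the requests of groups that have not yet seen reward 1. Stop if a round would exceed the budget. If $\Phi_B=0$, there is nothing to prove. If $\Phi_B=1$, the groups served are exactly the short groups. The proof of Lemma 1 shows that they all reach reward 1 within $k(b-1)+\rho B\le(1+\varepsilon)B$ total draws. ∎

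**Proof of Corollary 1.** Define $\overline L_i(n):=\max_{n_0\le n'\le n}L_i(n')$, with value $-\infty$ for $n<n_0$. These sequences are nondecreasing, and the algorithm of Theorem 1(a) uses only comparisons between sequence values. Run it on $\overline L_i$ with $\varepsilon=1$ and reference budget $\lfloor B/2\rfloor$.

For every allocation $(m_i)$ in the statement, the final counts satisfy
$$\min_i\overline L_i(n_i)\ge\min_iL_i(m_i)\ge\min_iP_i(m_i)-\eta.$$
For group $i$, output $\widehat\pi_{i,n'}$ for a prefix length $n'$ attaining $\overline L_i(n_i)$. The second inequality in (2) completes the proof. ∎

## B OMITTED ANALYSIS OF THE LOWER BOUNDS

Throughout, $\ell:=\ln k$. We identify a response with its reward, so instances differ only in their sampling distributions. Each draw of group $i$ is a *success* with probability $\theta_i$, and otherwise a *failure*, which has a lower reward. In this appendix, $N_i$ denotes the position of the first success in stream $i$.

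### B.1 Some Technical Lemmas

**The prior.** Fix $a>0$ and an integer $m\ge1$. Draw $X\sim\mathrm{Beta}(a,1)$ and set $\theta=1-(1-\frac1{2m})X$. Then $\frac1{2m}<\theta<1$. Since $\mathbb E[X^n]=a/(a+n)$, the position $N$ of the first success has tail
$$S(n):=\mathbb P(N>n)=\Big(1-\frac1{2m}\Big)^n\frac a{a+n}.$$

**Lemma 2.** *The following hold.*

*(i) $S(n)\ge\frac a{2(a+n)}$ for $n\le m$, and $\frac{S(n')}{S(n)}\le\frac{a+n}{a+n'}$ for $n'\ge n$.*

*(ii) $\sum_{n\ge1}e^{n/(4m)}S(n)\le a\big(\ln(1+m/a)+4\big)$.*

*Proof.* Part (i) follows from the formula and Bernoulli's inequality. In (ii), the $n$th term is at most $e^{-n/(4m)}a/(a+n)$. The terms with $n\le m$ sum to at most $a\ln(1+m/a)$. The others sum to at most $(a/m)\cdot4m$. ∎

**Coupled runs.** Fix an $R$-round algorithm and the failure rewards. We compare four kinds of run, all using the same private randomness.

- In the *base run*, the $\theta_i$ are drawn independently from the prior, and successes have reward 1.
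- $\mathrm{Run}(i)$ replaces stream $i$ of the base run by failures.
- $\mathrm{Run}(i,j)$ replaces both streams $i$ and $j$ by failures.
- The *planted run* chooses $I$ uniformly from $[k]$ and replaces its stream by a fresh one with a fixed success probability $\theta^\star$.

Two runs choose the same batches up to and including the first round in which they observe different responses. Also, a run is independent of any stream that it replaces by failures. We use these two facts repeatedly.

Conditioned on $\sigma:=(I,(\theta_j)_{j\ne I})$, the planted run is a run on an ordinary i.i.d. instance. We call this the instance $\sigma$.

In any run, let $T_i$ be the first round at whose end group $i$ has at least $m$ draws, with $T_i=\infty$ if there is none. Define
$$p:=\frac1k\sum_i\mathbb P\big(T_i<\infty\text{ in }\mathrm{Run}(i)\big).$$
Let $\mathcal S$ be the event that group $I$ draws a success in the planted run.

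**Lemma 3.** $\mathbb P(\mathcal S)\le p+m\theta^\star$.

*Proof.* We have $\mathbb P(N_I\le m)\le m\theta^\star$. If $N_I>m$ and $T_I=\infty$ in $\mathrm{Run}(I)$, then the planted run coincides with $\mathrm{Run}(I)$, and $\mathcal S$ fails. ∎

### B.2 Omitted Proof of Theorem 2

Let failures have reward 0 and successes reward 1. Set
$$m=\lceil\delta^2B/32\rceil,\qquad a=\frac m{k\ell},\qquad\theta^\star=\frac4{\delta B}.$$
For large $k$, we have $m\le\delta^2B/16$ and $\theta^\star<1$.

*The algorithm rarely serves the planted group.* Condition on $\mathrm{Run}(i)$, and let $0=u_0\le\dots\le u_R$ be the counts of group $i$ after each round. The base run draws the $t$th of these batches whenever $N_i>u_{t-1}$. Put $x_t:=a+\min\{u_t,m\}$. By Lemma 2(i), the conditional expected number of draws of group $i$ in the base run is at least
$$\sum_{t=1}^R(u_t-u_{t-1})S(u_{t-1})\ge\frac a2\sum_{t=1}^R\Big(\frac{x_t}{x_{t-1}}-1\Big).$$
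If $T_i<\infty$, the ratios have product $1+m/a\ge k$. By AM–GM, the right side is then at least $\frac a2R(k^{1/R}-1)$. Summing over groups gives
$$cB\ge p\,\frac{ka}2R(k^{1/R}-1)\ge p\,\frac{\delta^2B}{64\ell}R(k^{1/R}-1).$$
Hence $p\le\delta/4$, and Lemma 3 gives $\mathbb P(\mathcal S)\le\delta/2$.

*Choosing an instance.* Let $\Sigma:=\sum_{j\ne I}(1/\theta_j-1)$. For large $k$, Lemma 2(ii) gives
$$\mathbb E[\Sigma]\le ka\big(\ln(1+k\ell)+4\big)\le2m\le\delta^2B/8.$$
Thus $\Sigma\le\delta B/4$ with probability at least $1/2$. Some instance $\sigma$ therefore has both $\Sigma\le\delta B/4$ and $\mathbb P(\mathcal S\mid\sigma)\le\delta$. On it, group $I$ has expected reward at most $\delta$, and $\sum_i(1/\theta_i-1)\le\delta B/2$.

*The benchmarks on this instance.* Since $B-k\ge B/2$, Markov's inequality for $\sum_i(N_i-1)$ gives $\mathbb P(\sum_iN_i>B)\le\delta$. So $G_B\ge1-\delta$.

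The fixed counts $n_i=\lceil(1-\theta_i)/(\delta\theta_i)\rceil$ sum to at most $k+B/2\le B$. Since $n\theta(1-\theta)^{n-1}\le1$, they satisfy $(1-\theta_i)^{n_i}\le(1-\theta_i)/(n_i\theta_i)\le\delta$. So $V_B^\star\ge1-\delta$. ∎

### B.3 Omitted Analysis of Theorem 3

**Parameters.** Set
$$a=\frac B{8k\ell},\quad h=\lceil ak^{1/4}\rceil,\quad m=\lceil ak^{1/2}\rceil,\quad\theta^\star=\frac4B,\quad Z=\Big\lfloor\frac{2^{-28}}\varepsilon\Big\rfloor,\quad s=\lceil Z\ell\rceil.$$
Take $\kappa=2^{-58}$ and $\varepsilon_0$ sufficiently small. Then $Z\ge1$ and $R\le Z^2\ell\le Zs$. Moreover, $k\ge\varepsilon^{-8}$ exceeds any required absolute constant, and $e^{-\sqrt k}\le k^{-1/2}\le\varepsilon^4$.

Since $a\ge1/\ell$, we have $a+m\le2a\sqrt k$, $a+h\le2ak^{1/4}$ and $a+1\le a(1+\ell)$. Also $Z\le k^{1/8}$. With Lemma 2(i), these give
$$K:=kS(m)\ge\frac{\sqrt k}4\ge64Z,\qquad m\theta^\star\le\varepsilon^4,\qquad\ln\frac{a+m}{a+h}\ge\frac\ell5,\qquad s\le2Z\ell\le h,\tag{3}$$
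and
$$\sum_{n=1}^{h-1}S(n)\ge\frac a2\ln\frac{a+h}{a+1}\ge\frac{a\ell}{10}=\frac B{80k}.\tag{4}$$

Put $\lambda=1/(4m)$. Lemma 2(ii) gives
$$k\,\mathbb E[N]\le k\sum_{n\ge0}e^{\lambda n}S(n)\le k+ka\ell\le B/4.\tag{5}$$
Now $\mathbb E[e^{\lambda N}]=1+(e^\lambda-1)\sum_{n\ge0}e^{\lambda n}S(n)$, and $e^\lambda-1\le3\lambda/2$. The event $\mathcal E:=\{\sum_{j\ne I}N_j>B/2\}$ therefore satisfies
$$\mathbb P(\mathcal E)\le e^{-\lambda B/2+3\lambda B/8}=e^{-B/(32m)}\le e^{-\sqrt k}.\tag{6}$$

**Blocks and waste.** Let $M$ be an integer with $1/\varepsilon\le M\le k$, so that $M\ge64Z$. Partition the groups into $M$ blocks of size at most $\lceil k/M\rceil$. Write $\mathrm{bl}(j)$ for the block of group $j$, and let $J:=\mathrm{bl}(I)$. Failures in block $t$ have reward $y_t$, where $y_1<\dots<y_M$. We choose $M$ and these rewards later. The next two lemmas hold for every choice.

For $j\ne I$, define the *need* of group $j$ by
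$$\nu_j:=\begin{cases}N_j,&\mathrm{bl}(j)\le J,\\1,&\mathrm{bl}(j)>J.\end{cases}$$
Let $\tilde n_j$ be its count at the end of round $\min\{T_I,R\}$ in $\mathrm{Run}(I)$. The total need and total waste are
$$C:=\sum_{j\ne I}\nu_j,\qquad W:=\sum_{j\ne I}(\tilde n_j-\nu_j)_+.$$
The pair $(C,W)$ is independent of the planted waiting time $N_I$. The budget constraint gives $W\le2B$.

**Lemma 4** (Unavoidable waste). *If $p\ge1/2$, then $\mathbb E[W]\ge2^{-18}B/Z$.*

*Proof.* Define $H_j$ in the same way as $T_j$, with $h$ in place of $m$. For $i\ne j$, define two events in terms of $\mathrm{Run}(i,j)$:
$$A_{ij}:=\{\mathrm{bl}(j)>\mathrm{bl}(i),\ H_j\le\min(T_i,R)\},$$
$$O_{ij}:=\{T_j\le\min(T_i,R),\ T_j-H_j<s\}.$$
Both are independent of streams $i$ and $j$. Let $W_{ij}$ be the $j$th term of $W$ when $I=i$, so that $\mathbb E[W]=\frac1k\sum_{i\ne j}\mathbb E[W_{ij}]$. We show that each event causes waste, and then that one of the two kinds is frequent.

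*Step 1: work on a higher block.* Condition on $\mathrm{Run}(i,j)$, and suppose $A_{ij}$ holds. Let $\tau\le H_j$ be the first round in which the count of $j$ reaches $\min\{N_j,h\}$. Then $\mathrm{Run}(i)$ has the same batches through round $\tau$, and it too has $T_i\ge\tau$. Hence $W_{ij}\ge\min\{N_j,h\}-1$. Averaging over $N_j$ and using (4), we obtain
$$\mathbb E[W]\ge\frac B{80}\cdot\frac1{k^2}\sum_{i\ne j}\mathbb P(A_{ij}).\tag{7}$$

*Step 2: draws after a success.* Condition on $\mathrm{Run}(i,j)$, and suppose $O_{ij}$ holds. List the counts of $j$ at the ends of rounds $H_j-1,\dots,T_j$, clipped to $[h,m]$, as
$$h=u_0\le u_1\le\dots\le u_q=m,\qquad q\le s.$$
If $u_{t-1}<N_j\le u_t$, then $\mathrm{Run}(i)$ has the same batches through round $H_j+t-1\le T_i$. Since $\nu_j\le N_j$, this gives $W_{ij}\ge u_t-N_j$.

Put $x_t=a+u_t$ and $d_t=u_t-u_{t-1}$. By Lemma 2(i),
$$\mathbb E\big[(u_t-N_j)\mathbf 1\{u_{t-1}<N_j\le u_t\}\big]=\sum_{n=u_{t-1}}^{u_t-1}\big(S(u_{t-1})-S(n)\big)\ge\frac a4\cdot\frac{d_t(d_t-1)}{x_{t-1}x_t}.$$
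Writing $v_t=\ln(x_t/x_{t-1})$, we have
$$\frac{d_t^2}{x_{t-1}x_t}=4\sinh^2(v_t/2)\ge v_t^2,\qquad\sum_t\frac{d_t}{x_{t-1}x_t}=\frac1{x_0}-\frac1{x_q}\le\frac1s.$$
By (3) and Cauchy–Schwarz, $\sum_tv_t^2\ge\ell^2/(25s)$. The conditional expectation of $W_{ij}$ is therefore at least
$$\frac a{4s}\Big(\frac{\ell^2}{25}-1\Big)\ge\frac{a\ell^2}{200s}\ge\frac B{3200\,kZ}.$$
Consequently,
$$\mathbb E[W]\ge\frac B{3200\,Z}\cdot\frac1{k^2}\sum_{i\ne j}\mathbb P(O_{ij}).\tag{8}$$

*Step 3: counting pairs in the base run.* Call group $i$ *deep* if $N_i>m$ in the base run. If $i$ and $j$ are both deep, the base run and $\mathrm{Run}(i,j)$ have the same batches through round $\min\{T_i,T_j,R\}$. These batches determine $A_{ij}$ and $O_{ij}$. For deep pairs, both events can thus be read from the base run. By independence,
$$\frac1{k^2}\sum_{i\ne j}\mathbb P(A_{ij})=\frac{\mathbb E\big[\#\{(i,j):i\ne j\text{ both deep},\ A_{ij}\text{ holds}\}\big]}{K^2},\tag{9}$$
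and likewise for $O_{ij}$.

A deep group $i$ has the same $T_i$ in the base run as in $\mathrm{Run}(i)$. The expected number of deep groups with $T_i<\infty$ is therefore $Kp\ge K/2$. Split these groups into $D_1$, those with $T_i-H_i<s$, and $D_2$, the rest. Each set has expected size at most $K$, and at least one has expected size at least $K/4$.

*Case 1: $\mathbb E|D_1|\ge K/4$.* Every unordered pair in $D_1$ satisfies $O_{ij}$ in at least one order. By Jensen's inequality, the expected number of these pairs is at least $\frac12(K^2/16-K)\ge K^2/64$. Equations (8) and (9) give $\mathbb E[W]\ge B/(204800Z)\ge2^{-18}B/Z$.

*Case 2: $\mathbb E|D_2|\ge K/4$.* Cover the rounds by $Z$ disjoint windows of $s$ consecutive rounds. Assign each $i\in D_2$ to the window containing $H_i$. By Cauchy–Schwarz, at least $\frac12(|D_2|^2/Z-|D_2|)$ unordered pairs share a window. Each such pair has $H_j<T_i$ and $H_i<T_j$. If its groups lie in different blocks, it satisfies $A_{ij}$ in one order.

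The expected number of unordered deep pairs within a common block is at most $S(m)^2k(\lceil k/M\rceil-1)/2\le K^2/(2M)$. The quantity in (9) is thus at least
$$\frac12\Big(\frac1{16Z}-\frac1K-\frac1M\Big)\ge\frac1{64Z}.$$
Now (7) gives $\mathbb E[W]\ge B/(5120Z)$. ∎

The next lemma turns waste into a loss of success probability. Let $n_j$ be the final counts in the planted run, and define
$$U:=\sum_{j\ne I}(\nu_j-n_j)_+,\qquad g:=\mathbb P(N_I+C\le B).$$
Thus $U$ is the unmet need, and $g$ is the probability that budget $B$ suffices to meet every need and give $I$ a success.

**Lemma 5.** $\mathbb P(\mathcal S\text{ and }U\le\varepsilon B)\le g-7\varepsilon$.

*Proof.* By (6), $g\ge1-(1-4/B)^{\lfloor B/2\rfloor}-e^{-\sqrt k}\ge0.8$. If $p<1/2$, the claim follows from Lemma 3 and (3). Assume from now on that $p\ge1/2$.

If $N_I>m$, the planted run has the same batches as $\mathrm{Run}(I)$ through round $\min\{T_I,R\}$. Then $n_j\ge\tilde n_j$ for all $j\ne I$, so $\sum_{j\ne I}n_j\ge C+W-U$. On $\mathcal S$ we also have $n_I\ge N_I$. The budget constraint yields
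$$\begin{aligned}\mathbb P(\mathcal S,\ U\le\varepsilon B)&\le\varepsilon^4+\mathbb P\big(N_I+C+W\le(1+2\varepsilon)B\big)\\&\le\varepsilon^4+8\varepsilon+\mathbb P(N_I+C+W\le B).\end{aligned}$$
The last step uses that $N_I$ is independent of $(C,W)$ and takes each value with probability at most $4/B$.

Each value in $\{1,\dots,B\}$ has probability at least $(4/B)(1-4/B)^B\ge2^{-4}/B$. When $C\le B/2$, the interval $(B-C-W,\,B-C]$ contains $\min\{W,B-C\}\ge W/4$ of these values. By (6), Lemma 4 and $W\le 2B$,
$$g-\mathbb P(N_I+C+W\le B)\ge2^{-6}\Big(\frac{\mathbb E[W]}B-2e^{-\sqrt k}\Big)\ge\frac{2^{-24}}Z-\varepsilon^4\ge16\varepsilon-\varepsilon^4.$$
Combining the two displays proves the lemma. ∎

**Proof of Theorem 3(a).** Take $M=\lceil1/\varepsilon\rceil$ and $y_t=(t-1)/M$. Give a success of the planted group the reward $y_J+1/M$.

The lowest returned reward is a multiple of $1/M$ and is at most $y_J+1/M$. Equality requires a success from every group in blocks $1,\dots,J$, which implies $\mathcal S$ and $U=0$. By Lemma 5,
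$$\mathbb E[\min_ir_i^\star(\hat y_i)]\le\mathbb E[y_J]+(g-7\varepsilon)/M.$$
On the other hand, $\Phi_B\ge y_J$ outside $\mathcal E$, and $\Phi_B\ge y_J+1/M$ when $N_I+C\le B$. By (6),
$$\mathbb E[\Phi_B]\ge\mathbb E[y_J]+g/M-\varepsilon^4.$$
The difference is at least $7\varepsilon/M-\varepsilon^4\ge\varepsilon^2$. These expectations average over $\sigma$, so some instance has a gap at least this large. ∎

**Proof of Theorem 3(b).** Take $\zeta=\varepsilon^2$, $M=\lceil1/\zeta\rceil$ and $y_t=1-\zeta^t$. All successes have reward 1. Then
$$1-\Phi_B\le\zeta^{J+1}+\zeta^J\mathbf 1\{N_I+C>B\}+\mathbf 1_{\mathcal E}.$$
Let $\xi:=\zeta^{-M}\mathbb P(\mathcal E\mid\sigma)$. Since $M\ln(1/\zeta)\le\varepsilon^{-4}/2\le\sqrt k/2$, inequality (6) gives $\mathbb E[\xi]\le e^{-\sqrt k/2}$.

Suppose that the conclusion of (b) fails on every instance $\sigma$. A group $j$ without a success falls short of reward 1 by $\zeta^{\mathrm{bl}(j)}$. Hence
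$$\mathbb P(n_j<N_j\mid\sigma)\le(1+\varepsilon)\,\zeta^{J-\mathrm{bl}(j)}\big(\zeta+\mathbb P(N_I+C>B\mid\sigma)+\xi\big).\tag{10}$$
Taking $j=I$ and averaging gives $\mathbb P(\mathcal S)\ge g-2\varepsilon$. We next bound the contributions to $\mathbb E[U]$.

- *Blocks below $J$.* The right side of (10) is at most $2\zeta+\xi$. Given $\sigma$, undrawn responses are fresh, so $\mathbb E[(N_j-n_j)_+\mid\sigma]=\mathbb P(n_j<N_j\mid\sigma)/\theta_j$. By (5) and $1/\theta_j\le2m\le B$, these groups contribute at most $\zeta B/2+kBe^{-\sqrt k/2}\le3\zeta B/4$.
- *Block $J$.* It has at most $k/M$ groups other than $I$. By (5), they contribute at most $\zeta B/4$.
- *Blocks above $J$.* These contribute nothing, since every group receives a draw.

Thus $\mathbb E[U]\le\varepsilon^2B$, and Markov's inequality gives $\mathbb P(U>\varepsilon B)\le\varepsilon$. It follows that $\mathbb P(\mathcal S,\ U\le\varepsilon B)\ge g-3\varepsilon$, contradicting Lemma 5. ∎

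### B.4 Omitted Proof of Theorem 4

The function $\ln c+1/c-1$ is of order $(c-1)^2$ on $(1,16]$ and of order $\ln c$ on $[16,\infty)$. For $c<16$, the upper bound follows from Theorem 1(a) with $\varepsilon=\min\{c-1,1\}\ge k^{-1/8}$. For $c\ge16$, it follows from Theorem 1(b).

If $c-1\le\varepsilon_0$, the lower bound is Theorem 3(b). Otherwise, apply Theorem 2 with $\delta=1/3$. Any $R$-round algorithm satisfying (1) must have $(e^L-1)/L<6912c$, where $L=(\ln k)/R$. This forces $L\le\ln c+\ln\ln(3c)+O(1)$, so
$$R^\star(k,B,c)\ge\max\Big\{1,\ \frac{\ln k}{\ln c+\ln\ln(3c)+O(1)}\Big\}.$$
This is the required order for $c>1+\varepsilon_0$. When $c\to\infty$ and $\ln c=o(\ln k)$, it agrees with Theorem 1(b) up to a factor $1+o(1)$. ∎
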